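# Optimal Accuracy Constrains Selectivity in Tanh Recurrent Integrators with Fixed Random Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a bias-free recurrent network of $n$ tanh neurons, with fixed random unit-norm decoders, can compute $D$ leaky integrals over all inputs that keep them in a symmetric convex range $K$. For fixed $D$ and $K$, the smallest error over all weight matrices is $\exp[-(\frac{\pi^2}{4}\kappa(K)+o(1))\sqrt n]$, and rank $D$ suffices to reach this rate. The rate observed by Fanthomme and Monasson in trained networks was $n^{-1/2}$. We compute $\kappa$ for balls and cubes, and show that the optimal exponent constrains what single neurons encode as $n\to\infty$. On a ball, the selectivity axes must be uniformly distributed. On a square, they must concentrate on the two coordinate axes. On a cube with $D\ge3$, an explicit positive fraction of the neurons must depend on all the integrals. Analogous results hold for generic smooth activations when the currents are bounded by a large multiple of $n^{-1/2}$.

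## 1 Introduction

Integration of a temporal signal is one of the simplest tasks for which the representations in a Recurrent Neural Network (RNN) can be examined in detail. Fanthomme and Monasson (2020), hereafter FM, trained RNNs with fixed random encoders and decoders to compute $D$ integrals at once. They found weight matrices close to rank $D$ and currents that depend linearly on the integrals. They also introduced a proxy loss that enforces this representation.

For sigmoidal neurons their study leaves two questions open. The first is the accuracy that can be reached: FM observe an error of order $n^{-1/2}$ (their Section 4.3) and call for a rigorous analysis of the proxy loss. The second comes from their Figure 10. With two channels, the selectivity angles of ReLU neurons are uniform, while those of sigmoidal neurons accumulate at multiples of $\pi/2$. FM note that their entropic argument does not readily account for this, and suggest that learning may be responsible.

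Related results rest on other hypotheses. Tanh networks with adjustable output weights approximate linear maps to any precision (De Ryck et al., 2021), so the obstruction studied here comes from the fixed decoder. Attali (2026) uses analyticity to limit the approximation of generic targets by networks with constrained coefficients, whereas our target is linear. Closest to our selectivity results, Dorrell et al. (2024), extending Whittington et al. (2023), show that a rectangular range favors pure selectivity in linear autoencoders with non-negative activities and an energy cost. The idea that the shape of the range controls selectivity is theirs. Our model has neither constraint, and its behavior differs: a cubic range gives pure selectivity only for $D\le2$.

We have three aims, all for fixed $D$, a fixed range and large $n$. First, we find the optimal error of tanh networks, including the constant in the exponent. The lower bound holds for weight matrices of any rank and norm. Second, we describe the selectivity of optimal networks on balls and cubes. This shows that accuracy alone can produce peaks at multiples of $\pi/2$, and that it rewards mixed selectivity from three channels on. Third, we extend these results to generic smooth activations under a bound on the currents. We do not analyze training.

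Section 2 defines the model. The optimal accuracy is derived in Section 3 and selectivity is studied in Section 4. Section 5 treats other activations, and Section 6 concludes. The longer proofs are in the Appendices.

## 2 Definitions and model

**Description of the network.** As in FM, the state $h_t\in\mathbb R^n$ and the output $y_t\in\mathbb R^D$ obey
$$h_t=f\big(W(h_{t-1}+Ex_t)\big),\qquad h_{-1}=0,\qquad y_t=\sum_{i=1}^n h_{i,t}\,d_i .$$
Only $W$ is adjustable. The encoder $E$ is any $n\times D$ matrix of rank $D$. The vector $d_i\in\mathbb R^D$ collects the decoding weights of neuron $i$, and we set $g_i=\sqrt n\,d_i$.

We assume throughout that $\sum_i d_{i,c}^2=1$ for each channel $c$, and that the empirical distribution of the $g_i$ converges weakly to that of a standard Gaussian vector $g\in\mathbb R^D$. Independent, uniformly random unit decoders satisfy this almost surely. Since the second moments also converge, the convergence holds in Wasserstein distance, and
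$$\sum_i|d_i|\le\sqrt{nD},\qquad \max_i|d_i|\to0. \tag{1}$$

**Description of the task.** The target is $\bar y_t=\Gamma(\bar y_{t-1}+\Sigma x_t)$, with $\bar y_{-1}=0$. The diagonal matrices $\Gamma$ and $\Sigma$ contain the decays $\gamma_c\in(0,1)$ and the non-zero scales. The **range** is a convex body $K=-K$ in $\mathbb R^D$, and we write $|u|_K=\max_{z\in K}u\cdot z$. The parameters $D,K,\Gamma,\Sigma$ are fixed as $n\to\infty$.

**Description of the errors.** The **selectivity vectors** $s_i$ are the rows of $S=WE(\Gamma\Sigma)^{-1}$. For every $W$, the first output is $y_0=F(\bar y_0)$, where
$$F(z)=\sum_i d_i\,f(s_i\cdot z).$$
We consider three errors.

- The worst-case error $\epsilon_\infty$ is the supremum of $|y_t-\bar y_t|$ over all times and all inputs whose targets remain in $K$.
- The first-step error is $\epsilon_0=\|F-\mathrm{id}\|_{L^2(K)}$.
- The proxy error is given by $\epsilon_{\rm proxy}^2=\epsilon_0^2+\int_K|Wf(Sz)-S\Gamma z|^2dz$. This is FM's proxy loss, up to a constant Jacobian.

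Both $\epsilon_\infty$ and $\epsilon_{\rm proxy}$ are at least a constant times $\epsilon_0$.

**Limit neurons.** Complete $\mathbb R^D$ by one point at infinity in each direction. Every sequence of networks then has a subsequence along which the empirical distribution of $(g_i,\sqrt n\,s_i)$ converges weakly. We call a random pair $(g,\xi)$ with the limiting distribution a **limit neuron**. The vector $\xi$ may a priori be infinite.

## 3 Case of tanh activation: optimal accuracy

In this section and the next, $f=\tanh$.

Let $\mathcal B(K)$ be the set of odd, bounded, smooth fields $\Phi:\mathbb R^D\to\mathbb R^D$ whose spectrum (the support of the Fourier transform) lies in $K$. The spectrum of $e^{is\cdot z}$ is taken to be $\{z\}$. Define
$$w(\Phi)=\mathbb E\,\sup_s\, g\cdot\Phi(s),\qquad \kappa(K)=\inf\{w(\Phi):\ \Phi\in\mathcal B(K),\ \operatorname{div}\Phi(0)=1\}.$$
The constant $\kappa$ decreases as $K$ grows, and $\kappa(YK)=\kappa(K)/Y$. Its value on balls (Theorem 4) shows that it is always positive and finite.

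**Theorem 1.** *For tanh networks as in Section 2, and for each of the three errors,*
$$\inf_{W\in\mathbb R^{n\times n}}\epsilon(W)=\exp\Big[-\Big(\frac{\pi^2}{4}\kappa(K)+o(1)\Big)\sqrt n\Big].$$
*A single sequence of matrices of rank $D$ attains this rate for all three errors.*

For one or two channels and $K=[-Y,Y]^D$, Theorem 4 turns this into
$$\inf_W\epsilon(W)=\exp\Big[-\big((\pi/2)^{3/2}+o(1)\big)\frac{\sqrt{n/D}}{Y}\Big].$$
Doubling the range thus halves the number of correct digits.

### 3.1 Conditions for accurate integration

Exponential accuracy forces an exact identity on limit neurons. By convention, fields in $\mathcal B(K)$ take the value $0$ at infinity.

**Proposition 2.** *Let $k>0$, and let $(g,\xi)$ be a limit neuron of tanh networks satisfying $\epsilon_0\le\exp(-\frac{\pi^2}{4}k\sqrt n)$. Then*
$$\mathbb E\,[g\cdot\Phi(k\xi)]=k\operatorname{div}\Phi(0)\qquad\text{for all }\Phi\in\mathcal B(K). \tag{2}$$

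The proof is in Appendix A. The left side of (2) is at most $w(\Phi)$, so $k\le\kappa(K)$. This proves the lower bound in Theorem 1.

### 3.2 Construction of rank-$D$ integrators

**Proposition 3.** *Let $0<k<\kappa(K)$. For all large $n$ there are vectors $s_i$, bounded independently of $n$, such that*
$$\sup_{z\in K}|F(z)-z|\le\exp\big(-\tfrac{\pi^2}{4}k\sqrt n\big).$$
*One may require $s_i=0$ for any $D$ prescribed neurons.*

The proof is in Appendix B. We now turn these vectors into a recurrent network.

Choose $D$ neurons whose rows of $E$ are independent, and set their $s_i$ to zero. Apply Proposition 3 to the range $(1+\delta)K$, and call the resulting error $\varepsilon$. Let $U$ be the $D\times n$ matrix whose $i$-th column is $\Gamma d_i$, except for the $D$ chosen columns, which we determine by solving $UE=\Gamma\Sigma$. Set $W=SU$.

Then $WE=S\Gamma\Sigma$, as required. The chosen neurons are silent, so $Uf(Sz)=\Gamma F(z)$. The second term of the proxy loss is therefore the integral of $|S\Gamma(F(z)-z)|^2$, and $\epsilon_{\rm proxy}=O(\sqrt n\,\varepsilon)$.

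The current at time $t$ is $Sz_t$, where
$$z_t=\Gamma(y_{t-1}+\Sigma x_t),\qquad y_t=F(z_t).$$
Let $\gamma=\max_c\gamma_c$. If $|y_{t-1}-\bar y_{t-1}|\le\varepsilon/(1-\gamma)$, then $|z_t-\bar y_t|\le\gamma\varepsilon/(1-\gamma)$. For large $n$ this places $z_t$ in $(1+\delta)K$, and so $|y_t-\bar y_t|\le\varepsilon/(1-\gamma)$. By induction, $\epsilon_\infty\le\varepsilon/(1-\gamma)$. Letting $\delta\to0$ and $k\to\kappa(K)$ slowly completes the proof of Theorem 1. ∎

### 3.3 Case of bounded inputs

The lower bound uses a first input that can bring the target anywhere in $K$. Suppose instead that $\Gamma\Sigma x_t$ is confined to a symmetric convex body $K_0$, with $(I-\Gamma)K\subset K_0\subset K$. FM's single-channel example has $K=[-4,4]$ and $K_0=[-0.8,0.8]$.

Applying the lower bound to $K_0$ shows that the optimal $\log(1/\epsilon_\infty)$ is still of order $\sqrt n$. *Among matrices of rank at most $D$, the constant of Theorem 1 is also unchanged.*

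To prove this, let $W$ be such a matrix, with a small error $\varepsilon=\epsilon_\infty$. Fix $\rho>0$ with $\rho K\subset K_0$, fix $\Lambda<1$, and put $\delta=(1-\Lambda)\rho/2$. The first step gives $|F-\mathrm{id}|\le\varepsilon$ on $\rho K$. Hence $S$ has rank $D$, and every current has the form $Sz$ for a unique $z$.

For $y\in\Lambda K$, drive the target linearly from $0$ to $y$ in $\lceil1/\delta\rceil$ steps. These inputs are admissible, and remain so if the last target is shifted by any $v\in\delta K$. Write the last current of the unshifted sequence as $Sz(y)$. The map $z$ is continuous, $z(0)=0$, and
$$|F(z(y)+v)-y-v|\le\varepsilon\qquad(v\in\delta K).$$

Suppose that $|F-\mathrm{id}|\le C\varepsilon$ on $\lambda K$, where $\rho\le\lambda\le\Lambda$, and let $y$ vary in $(\lambda-\delta/4)K$. Whenever $z(y)\in\lambda K$, we have $|z(y)-y|\le(C+1)\varepsilon$. Thus $z(y)$ never meets the boundary of $\lambda K$, and by continuity this estimate holds for all such $y$. The displayed inequality then gives $|F-\mathrm{id}|\le(C+2)\varepsilon$ on $(\lambda+\delta/2)K$.

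A bounded number of repetitions covers $\Lambda K$. We apply Theorem 1 to $\Lambda K$ and let $\Lambda\to1$. ∎

## 4 Case of multiple channels: selectivity

### 4.1 Value of the constant

Define
$$\Phi^*_c(\theta)=\sin\theta_c\prod_{a\ne c}\cos\theta_a,\qquad m(g)=\max_{\theta\in\mathbb R^D}g\cdot\Phi^*(\theta).$$

**Theorem 4.** *The Euclidean unit ball has $\kappa=\mathbb E|g|/D$. The cube $[-1,1]^D$ has $\kappa=\mathbb E\,m(g)/D$.*

*Proof.* We use Bernstein's inequality in the form given by Duffin and Schaeffer (1937): a bounded real function $\varphi$ with spectrum in $[-1,1]$ satisfies
$$\varphi^2+\varphi'^2\le\sup\varphi^2. \tag{3}$$

For the ball, the field $\Phi^\circ(s)=s\sin|s|/|s|$ extends to an entire map bounded by $|\zeta|e^{|\operatorname{Im}\zeta|}$. It belongs to $\mathcal B(K)$ by the Paley–Wiener–Schwartz theorem. Its divergence at $0$ is $D$, and $w(\Phi^\circ)=\mathbb E|g|$. Conversely, for any $\Phi\in\mathcal B(K)$, inequality (3) on the line $\mathbb Rg$ gives $g\cdot\Phi'(0)g/|g|\le\sup g\cdot\Phi$. The mean of the left side is $\operatorname{div}\Phi(0)\,\mathbb E|g|/D$.

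For the cube, $\Phi^*\in\mathcal B(K)$ gives $\kappa\le\mathbb E\,m(g)/D$. For the converse, choose a measurable maximizer $\theta(g)$ on the cone $g_1>\dots>g_D>0$, and extend it equivariantly under permutations and sign changes. By (3), each operator $\cos\theta_a+\sin\theta_a\,\partial_a$ is a contraction, in the supremum norm, on real functions with spectrum in the cube. Hence
$$\Big[\prod_{a=1}^D\big(\cos\theta_a(g)+\sin\theta_a(g)\,\partial_a\big)\Big](g\cdot\Phi)(0)\le\sup_s g\cdot\Phi(s). \tag{4}$$
Expand the product and average over $g$. The term containing $\big(\prod_{a\in T}\partial_a\big)\Phi_c(0)$ is odd in some coordinate of $g$ unless $T=\{c\}$. By permutation symmetry, the remaining terms sum to $\operatorname{div}\Phi(0)\,\mathbb E\,m(g)/D$. ∎

### 4.2 Nature of single-neuron selectivity

Call channel $c$ **dominant** for $g$ if $g_c^2>|g|^2/2$. Let $p_D$ be the probability that a Gaussian vector has a dominant channel. Then
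$$p_2=1,\qquad p_3=3-\tfrac{3}{\sqrt2}\approx0.88,\qquad p_4=2-\tfrac4\pi\approx0.73,$$
and $p_D\to0$ as $D\to\infty$.

The quantity $m(g)$ also arises in quantum information, as the largest overlap of a W state with a product state. The following dichotomy is known there (Tamaryan et al., 2010). We include a proof of the form we need.

**Lemma 5.** *Suppose no coordinate of $g$ is zero, and let $\theta$ maximize $g\cdot\Phi^*$.*

1. *If $c$ is dominant, then $m(g)=|g_c|$, $\cos\theta_c=0$, and $\sin\theta_a=0$ for $a\ne c$.*
2. *If $g_c^2<|g|^2/2$ for all $c$, then $m(g)>\|g\|_\infty$, and $\sin\theta_a\ne0$ for all $a$.*

*Proof.* Write $g=(g_1,g')$ with $|g_1|$ largest. Let $\Pi=\prod_{a>1}\cos\theta_a$, and let $\Psi$ be the field $\Phi^*$ in the last $D-1$ variables. Expanding $\prod_{a>1}(\cos^2\theta_a+\sin^2\theta_a)$ gives $\Pi^2+|\Psi|^2\le1$. Moreover,
$$\max_{\theta_1}(g\cdot\Phi^*)^2=g_1^2\Pi^2+(g'\cdot\Psi)^2 .$$
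If $|g'|<|g_1|$, this is at most $g_1^2$, with equality exactly when $\Pi^2=1$. The first claim follows.

If $|g'|>|g_1|$, take $\tan\theta_a=\delta g_a$ for $a>1$. The expression becomes $g_1^2+\delta^2|g'|^2(|g'|^2-g_1^2)+O(\delta^4)$, so $m(g)>|g_1|$. If a maximizer had $\sin\theta_a=0$, stationarity in $\theta_a$ would give $\cos\theta_b=0$ for some $b\ne a$. Its value would then be at most $|g_b|$, a contradiction. ∎

Call a sequence of networks **optimal** if it attains the rate of Theorem 1 for at least one of the three errors.

**Theorem 6.** *Let $K$ be the unit ball or the cube $[-1,1]^D$, and let $(g,\xi)$ be a limit neuron of an optimal sequence of tanh networks. Almost surely, $\xi$ is finite and non-zero, and the following hold.*

- *(a) For the ball, $\xi$ lies on the line $\mathbb Rg$. This line is uniformly distributed.*
- *(b) For the square, $\xi$ lies on the coordinate axis of the dominant channel of $g$.*
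- *(c) For the cube with $D\ge3$, all coordinates of $\xi$ are non-zero whenever $g$ has no dominant channel. This event has probability $1-p_D$.*

*The fraction in (c) is sharp: in some optimal sequence of rank $D$, every neuron with a dominant channel has $s_i$ on the axis of that channel.*

*Proof.* Identity (2) holds for all $k<\kappa$, hence for $k=\kappa$ by dominated convergence. Put $\zeta=\kappa\xi$.

For the ball, $\mathbb E[g\cdot\Phi^\circ(\zeta)]=\mathbb E|g|$. Since $|\Phi^\circ|\le1$, we get $\Phi^\circ(\zeta)=g/|g|$ almost surely. For the cube, the same reasoning gives $g\cdot\Phi^*(\zeta)=m(g)>0$. In both cases $\zeta$ is finite and non-zero. This proves (a), and Lemma 5 gives (c).

For the square, Lemma 5 shows that the non-dominant coordinate of $\zeta$ lies in $\pi\mathbb Z$. Apply (2) to $\Phi(s)=(\sin s_1\,\frac{\sin s_2}{s_2},\,0)$. Only neurons with $|g_1|>|g_2|$ and $\zeta_2=0$ contribute, so
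$$\mathbb E\big[|g_1|;\ |g_1|>|g_2|,\ \zeta_2=0\big]=\kappa=\mathbb E\big[|g_1|;\ |g_1|>|g_2|\big].$$
This and the symmetric identity prove (b). Sharpness is proved in Appendix B.4. ∎

**The benefit of mixed selectivity.** Consider networks on the cube in which every $s_i$ lies on a coordinate axis. On these axes $g\cdot\Phi^*\le\|g\|_\infty$, so (2) limits their constant to
$$k\le\mathbb E\|g\|_\infty/D\le\sqrt{2\log(2D)}/D .$$
By Lemma 5, $\mathbb E\|g\|_\infty/D<\kappa$ for every $D\ge3$. Taking $\tan\theta_c=g_c/|g|$ shows that $m(g)\ge e^{-1/2}|g|$. Pure selectivity therefore divides the exponent by a factor of order at least $\sqrt{D/\log D}$.

## 5 Case of generic activation

The same constant $\kappa$ governs other activations when the currents that encode the range are small:
$$|s_i\cdot z|\le A/\sqrt n\qquad\text{for all } i \text{ and all } z\in K. \tag{5}$$

**Theorem 7.** *Let $f$ be smooth, with $f(0)=0$, $f'(0)=1$, and $f^{(j)}(0)\ne0$ for all odd $j$. Let $\epsilon_n(A)$ be the infimum of any one of the three errors over networks obeying (5).*

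1. *For every $\delta>0$, every large enough fixed $A$, and all large $n$,*
$$n^{-(\kappa(K)+\delta)A/2}\le\epsilon_n(A)\le n^{-(\kappa(K)-\delta)A/2}.$$
2. *Let $K$ be the unit ball or cube. Let $(g,\xi_A)$ be a limit neuron of networks obeying (5) and $\epsilon_0\le n^{-k_AA/2}$, where $k_A\to\kappa(K)$ as $A\to\infty$. Every weak limit of $(g,\xi_A)$ as $A\to\infty$ satisfies the almost-sure conclusions of Theorem 6.*
3. *If $f$ is analytic at $0$ and (5) is dropped, matrices of rank $D$ achieve all three errors at most $e^{-c\sqrt n}$, for some $c>0$ and all large $n$.*

The proof is in Appendix C. The theorem covers FM's sigmoid $x\mapsto(1+e^{5-50x})^{-1}$, once its resting value is subtracted and its argument rescaled. Indeed, its derivatives at $0$ are non-zero integer polynomials in the transcendental number $(1+e^5)^{-1}$.

## 6 Conclusion and perspectives

**Summary of results and open questions.** With fixed random decoders and no biases, the error of a tanh integrator can be lowered to $e^{-c\sqrt n}$ and no further. When inputs can cover the whole range, FM's rank-$D$ representation attains the best exponent available to any network.

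The exact rate for a thresholded sigmoid with unrestricted currents remains open. So do the case of $D$ growing with $n$, and the best constant for unrestricted rank under bounded inputs.

**Nature of representations.** Mixed selectivity is often justified by the non-linear functions it makes available to a linear readout (Rigotti et al., 2013). Here it improves a purely linear task.

Theorem 6(b) offers a mechanism for the axis-aligned peaks in FM's simulations. It does not prove that this mechanism caused them, since those networks were finite, were trained by gradient methods, and used a thresholded sigmoid with saturating currents. The mechanism can be tested: the peaks should disappear when the square training range is replaced by a disc, and should weaken as channels are added.

## References

- Apostol, T. M. (1976). *Introduction to Analytic Number Theory*. Springer.
- Attali, J.-G. (2026). Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914.
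- Bondarenko, A., Radchenko, D., and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178:443–452.
- De Ryck, T., Lanthaler, S., and Mishra, S. (2021). On the approximation of functions by tanh neural networks. arXiv:2104.08938.
- Dorrell, W., Hsu, K., et al. (2024). Range, not independence, drives modularity in biologically inspired representations. arXiv:2410.06232.
- Duffin, R. J. and Schaeffer, A. C. (1937). Some inequalities concerning functions of exponential type. *Bulletin of the AMS*, 43:554–556.
- Fanthomme, A. and Monasson, R. (2020). Low-dimensional manifolds support multiplexed integrations in recurrent neural networks. arXiv:2011.10435.
- Helgason, S. (1999). *The Radon Transform*, 2nd edition. Birkhäuser.
- Kane, D. M. (2011). Small designs for path connected spaces and path connected homogeneous spaces. arXiv:1112.4900.
- Rigotti, M., et al. (2013). The importance of mixed selectivity in complex cognitive tasks. *Nature*, 497:585–590.
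- Tamaryan, S., Sudbery, A., and Tamaryan, L. (2010). Duality and the geometric measure of entanglement of general multiqubit W states. arXiv:1002.3049.
- Whittington, J. C. R., Dorrell, W., Ganguli, S., and Behrens, T. (2023). Disentanglement with biological constraints: a theory of functional cell types. *ICLR*.

# Supplementary information

Throughout, $\chi$ is a real, even Schwartz function with spectrum in $K$ and $\chi(0)=1$. Constants $C$ do not depend on $n$.

## A Identity satisfied by limit neurons

We prove Proposition 2. It suffices to treat Schwartz fields. Indeed, for $\Phi\in\mathcal B(K)$, the field $\Phi((1-\delta)s)\chi(\delta s)$ is Schwartz and lies in $\mathcal B(K)$, and we can let $\delta\to0$ in (2) by dominated convergence.

We may therefore write, with $\psi$ smooth and $\mathbb R^D$-valued,
$$\Phi(s)=\int_K\sin(s\cdot z)\psi(z)\,dz,\qquad b=\operatorname{div}\Phi(0)=\int_Kz\cdot\psi(z)\,dz .$$
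Set $\Theta(s)=\int_K\tanh(s\cdot z)\psi(z)\,dz$ and $q_n=\frac\pi2\sqrt n$. For $\operatorname{Re}q>0$ and $t=q_n/q$, define the holomorphic function
$$H_n(q)=\frac{\pi}{2q\sqrt n}\int_K\psi(z)\cdot\big(F(tz)-tz\big)dz=\frac{\pi}{2q}\Big[\frac1n\sum_ig_i\cdot\Theta\Big(\frac{\pi}{2q}\sqrt n\,s_i\Big)-\frac{\pi b}{2q}\Big].$$

**Propagation of the error bound.** We have $\tanh\zeta=\sum_{j\ge0}2\zeta/(\zeta^2+a_j^2)$, with $a_j=(j+\frac12)\pi$. Since $|\zeta^2+a_j^2|\ge(|\zeta|^2+a_j^2)|\cos\arg\zeta|$, it follows that $|\tanh\zeta|\le1/|\cos\arg\zeta|$. Thus $|H_n|\le C$ on $\operatorname{Re}q\ge1$, whatever the $s_i$.

For real $q\ge q_n$ we have $tK\subset K$, and Cauchy–Schwarz gives $|H_n(q)|\le Ct^{-D/2}\epsilon_0\le Cq^D\epsilon_0$.

The map $q=1+(q_n-1)\sin\zeta$ sends the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into $\operatorname{Re}q\ge1$, and sends its right edge onto $[q_n,\infty)$. Apply the three-lines theorem to $H_n(q)/q^D$. For real $\zeta$ we have $\zeta\ge(q-1)/q_n$, so
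$$|H_n(q)|\le Cq^D\epsilon_0^{2\zeta/\pi}\le Cq^De^{-k(q-1)}\qquad(1\le q\le q_n).$$

**Passage to the limit.** The field $\Theta$ extends continuously to the points at infinity, where $\tanh$ is replaced by the sign function. For real $q\ge1$, we therefore have
$$H_n(q)\to H(q)=\frac{\pi}{2q}\Big[\mathbb E\,g\cdot\Theta\Big(\frac{\pi\xi}{2q}\Big)-\frac{\pi b}{2q}\Big],\qquad |H(q)|\le Cq^De^{-kq}.$$
The contribution of infinite $\xi$ to the bracket does not depend on $q$. It equals the limit of the bracket as $q\to\infty$, which is zero.

Put $\varphi(\omega)=\mathbb E[g\cdot\Phi(\omega\xi)]-b\omega$. The classical integrals
$$\int_0^\infty\frac{\sin\omega x}{\sinh q\omega}\,d\omega=\frac{\pi}{2q}\tanh\frac{\pi x}{2q},\qquad\int_0^\infty\frac{\omega\,d\omega}{\sinh q\omega}=\frac{\pi^2}{4q^2}$$
give $H(q)=\int_0^\infty\varphi(\omega)/\sinh(q\omega)\,d\omega$. This integral converges absolutely, and Fubini's theorem applies, because $\int_0^\infty|\Phi(\omega s)|\,d\omega/\omega$ is bounded uniformly in $s$.

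**Inversion.** Let $\mu$ be the Möbius function. Inverting $1/\sinh x=2\sum_{j\text{ odd}}e^{-jx}$ gives
$$2e^{-x}=\sum_{j\text{ odd}}\frac{\mu(j)}{\sinh jx}. \tag{6}$$
The sums $M(x)=\sum_{j\le x}\mu(j)/j$ satisfy $|M|\le1$ (Apostol, 1976, Theorem 3.13). The same sums over odd $j$ equal $\sum_{r\ge0}2^{-r}M(x/2^r)$, so they are bounded by $2$. Since $j/\sinh jx$ decreases in $j$, Abel summation bounds the partial sums of (6) by $2/\sinh x$. Dominated convergence now gives
$$2\int_0^\infty\varphi(\omega)e^{-q\omega}d\omega=\sum_{j\text{ odd}}\mu(j)H(jq)=O(q^De^{-kq})\qquad(q\ge1).$$

Fix $0<k'<k$, and let $G(q)=\int_0^{k'}\varphi(\omega)e^{q(k'-\omega)}d\omega$. This function is entire of exponential type and is bounded on $\operatorname{Re}q\le0$. It is also bounded on the positive axis, by the last estimate and the bound $|\varphi(\omega)|\le C(1+\omega)$.

The Phragmén–Lindelöf principle in the two right quadrants shows that $G$ is bounded, hence constant. It tends to $0$ as $q\to-\infty$, so $G=0$, and $\varphi=0$ on $[0,k']$. By continuity $\varphi(k)=0$, which is (2). ∎

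## B Construction of the selectivity vectors

We place the $s_i$ on finitely many lines, so that the decoder differentiates a large space of trigonometric polynomials exactly.

### B.1 Restriction to finitely many lines

Let $u_1,u_2,\dots$ be dense in $\{|u|_K=1\}$, with $u_1,\dots,u_D$ along the coordinate axes. Fix an entire $2\pi$-periodic function $\tau$, real on $\mathbb R$, with $\tau(0)=0$ and $\tau'(0)=1$.

For $J\ge D$, let $V_{J,N}$ be the space of tuples $P=(P_1,\dots,P_J)$ of $\mathbb R^D$-valued trigonometric polynomials of degree at most $N$ such that
$$P_l(\theta)=Q(\tau(\theta)u_l)+O(\theta^{J+1})\qquad(\theta\to0,\ l\le J)$$
for some polynomial field $Q$ with $Q(0)=0$. The tuple determines the linear part of $Q$, and we set $\operatorname{div}P=\operatorname{div}Q(0)$.

Joining the $J$ arcs end to end, we view $P$ as a continuous function on $[0,2\pi J]$. Let $\|P\|$ be its supremum norm, and let $w(P)=\mathbb E\max g\cdot P$. Since $P$ takes the value $0$,
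$$w(P)\ge\|P\|/\sqrt{2\pi}. \tag{7}$$
By Bernstein's inequality, the total variation of $P$ is at most $2\pi JN\|P\|$.

**Lemma 8.** *For every $0<k<\kappa(K)$ there is a $J$ such that, for all large $N$, we have $k\operatorname{div}P\le Nw(P)$ on $V_{J,N}$.*

*Proof.* Otherwise, for every $J\ge D$ there are $N_J\ge J$ and $P^J\in V_{J,N_J}$ with $w(P^J)=1$ and $\operatorname{div}P^J>N_J/k$.

Using the local inverse of $\tau$, define $\varphi^J_l(t)=P^J_l(\tau^{-1}(t/N_J))$ on discs whose radii tend to infinity. By (7), $|P^J_l(\theta)|\le\sqrt{2\pi}\,e^{N_J|\operatorname{Im}\theta|}$. Also, $N_J\tau^{-1}(t/N_J)\to t$ locally uniformly. By Montel's theorem and a diagonal extraction, each $\varphi_l^J$ converges to an entire function $\varphi_l$ with $|\varphi_l(t)|\le\sqrt{2\pi}\,e^{|\operatorname{Im}t|}$.

For $j,l\le J$, the $j$-th Taylor coefficient of $\varphi_l^J$ is $Q_j^J(u_l)$, where $Q^J_j$ is a homogeneous field of degree $j$. Finitely many $u_l$ determine such a field, so $Q^J_j$ converges to some $Q_j$.

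Cauchy's estimate on $|t|=j$, together with density, gives $|Q_j(u)|\le\sqrt{2\pi}(e|u|_K/j)^j$ for real $u$. Polarization extends this to $|Q_j(\zeta)|\le(C|\zeta|/j)^j$ for complex $\zeta$. Hence $\Phi=\sum_{j\ge1}Q_j$ is entire of exponential type, and $\Phi(tu_l)=\varphi_l(t)$. It follows that
$$|\Phi(tu)|\le\sqrt{2\pi}\,e^{|u|_K|\operatorname{Im}t|}\quad(u\in\mathbb R^D),\qquad \operatorname{div}\Phi(0)\ge1/k .$$
Fatou's lemma gives $w(\Phi)\le1$.

We claim that the spectrum of $\Phi$ lies in $K$. It is compact, since $\Phi$ is of exponential type and bounded on $\mathbb R^D$. The Fourier transform of $\Phi(s)\chi(\delta s)$ is therefore smooth and compactly supported. By the bound on lines and the Fourier slice theorem, this transform integrates to zero over every hyperplane disjoint from $(1+\delta)K$.

Helgason's support theorem (1999, Chapter I, §2) states that a smooth, compactly supported function whose integrals vanish on all hyperplanes disjoint from a compact convex set vanishes outside that set. For $D=1$ this is immediate. Letting $\delta\to0$ proves the claim.

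The odd part of $\Phi$ thus belongs to $\mathcal B(K)$. It has the same divergence at $0$ and, by the symmetry of $g$, no larger $w$. Hence $\kappa(K)\le k$, a contradiction. ∎

### B.2 Exact quadrature with the prescribed decoder

The next argument adapts the topological construction of designs (Kane, 2011; Bondarenko et al., 2013) to prescribed vector weights. Controlling the error by total variation along a path is Kane's idea.

**Lemma 9.** *Fix $J$, $C_0$ and $\eta\in(0,1)$. For all large $n$ the following holds. If $N\le C_0\sqrt n$, and $\ell$ is a linear form on $V_{J,N}$ with $\ell\le(1-\eta)\sqrt n\,w$, then there are $\theta_i\in[0,2\pi J]$ such that*
$$\sum_id_i\cdot P(\theta_i)=\ell(P)\qquad\text{for all }P\in V_{J,N}.$$
*One may require $\theta_i=0$ for any $D$ prescribed neurons.*

*Proof.* Discard the prescribed neurons and those with $d_i=0$. Put $\rho=\eta\sqrt n/6$ and $\delta=\eta/(24\sqrt D)$, so that $\delta\sqrt{nD}=\rho/4$.

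Partition the unit sphere into finitely many cells of diameter at most $\delta$, and choose a point $v_a$ in each cell $a$. Let $M_a$ be the sum of $|d_i|$ over the neurons with $d_i/|d_i|$ in that cell.

The function $g\mapsto\max g\cdot P$ is $\|P\|$-Lipschitz. Wasserstein convergence, (1) and (7) therefore give, uniformly in $P$,
$$\sum_aM_a\max v_a\cdot P\ \ge\ \sqrt n\,w(P)-\big(\rho/4+o(\sqrt n)\big)\|P\|\ \ge\ \ell(P)+\rho\|P\| .$$
The left side is the support function of the compact convex set of forms
$$\Lambda_\nu(P)=\sum_aM_a\int v_a\cdot P\,d\nu_a,$$
where the $\nu_a$ are probability measures on $[0,2\pi J]$. This set therefore contains the closed ball $B$ of center $\ell$ and radius $\rho$ in the dual norm.

Cover $B$ by finitely many open balls of radius $\rho/2$, centered at forms $\Lambda_\nu$ whose measures have positive continuous densities. A partition of unity assigns continuously to each $\ell'\in B$ a convex combination $\nu(\ell')$ of these tuples of measures, with $\|\Lambda_{\nu(\ell')}-\ell'\|\le\rho/2$.

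For each cell $a$, cut $[0,2\pi J]$ into consecutive intervals of $\nu_a(\ell')$-measure $|d_i|/M_a$, one for each neuron of the cell. Let $\theta_i(\ell')$ be the right endpoint of the interval of neuron $i$. It depends continuously on $\ell'$. Define
$$T(\ell')(P)=\sum_id_i\cdot P(\theta_i(\ell')).$$

Replacing each $d_i$ by $|d_i|v_a$ changes this form by at most $\rho/4$. Replacing the sums by integrals then costs at most $2\pi JN\max_i|d_i|=o(\sqrt n)$ per cell, by the bound on total variation. Hence $\|T(\ell')-\ell'\|\le\rho$ for large $n$.

By Brouwer's theorem, the map $\ell'\mapsto\ell+\ell'-T(\ell')$ has a fixed point in $B$. At that point $T(\ell')=\ell$. ∎

We now combine the two lemmas. Given $k<\kappa(K)$, take $J$ from Lemma 8 for some $k'\in(k,\kappa(K))$. Let $R>0$ be bounded as $n\to\infty$, and suppose that $N=\lfloor kR\sqrt n\rfloor$ is large enough for Lemma 8. Then $\operatorname{div}P/R\le(k/k')\sqrt n\,w(P)$. For large $n$, Lemma 9 yields lines $l_i$ and angles $\theta_i$ with
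$$\sum_id_i\cdot P_{l_i}(\theta_i)=\frac{\operatorname{div}P}{R}\qquad(P\in V_{J,N}). \tag{8}$$
We set $s_i=R\,\tau(\theta_i)\,u_{l_i}$.

### B.3 Proof of Proposition 3

Choose $\lambda,\beta>0$ with $\lambda\sinh\beta<\pi/2$, and take
$$\tau(\theta)=\lambda^{-1}\sinh(\lambda\sin\theta),\qquad R=\pi\lambda/2 .$$
The map $\frac\pi2\sinh$ sends the strip $|\operatorname{Im}\zeta|<\pi/2$ onto the plane slit along $\pm i[\pi/2,\infty)$. This domain is symmetric, star-shaped, and free of poles of $\tanh$. Hence $\tanh(xR\tau(\theta))$ is holomorphic and bounded on $|\operatorname{Im}\theta|\le\beta$, uniformly in $x\in[-1,1]$.

Fix $z\in K$ and a coordinate unit vector $\mathbf 1_c$, and put
$$G_l(\theta)=\tanh\big(R\tau(\theta)\,u_l\cdot z\big)\mathbf 1_c .$$
Truncating the Fourier series of $G_l$ at degree $N$ gives an error of at most $CN^Je^{-\beta N}$ in the derivatives of orders $0$ to $J$. By adding a combination of $1,\sin\theta,\dots,\sin^J\theta$ of the same order of size, we make these derivatives exact at $\theta=0$.

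The resulting tuple $P$ belongs to $V_{J,N}$, with $Q$ a Taylor polynomial of $s\mapsto\tanh(Rs\cdot z)\mathbf 1_c$. Thus $\operatorname{div}P=Rz_c$. Since $F_c(z)=\sum_id_i\cdot G_{l_i}(\theta_i)$, equations (1) and (8) give
$$|F_c(z)-z_c|\le C\sqrt n\,N^Je^{-\beta N},\qquad \beta N\sim\tfrac\pi2\lambda\beta\,k\sqrt n .$$
We can take $\lambda\beta$ arbitrarily close to $\pi/2$ by choosing $\beta$ small, and $k$ arbitrarily close to $\kappa(K)$. This proves the proposition. ∎

### B.4 Sharpness in Theorem 6(c)

Let $K$ be a cube with $D\ge3$. Confine each neuron with dominant channel $c$ to the arc $l=c$. Accordingly, replace $w$ by $\tilde w$, in which the supremum for such a $g$ runs only over that arc or axis. The preceding proofs need three checks.

1. Inequality (7) holds for $\tilde w$ with a smaller positive constant. Indeed, the vectors with no dominant channel form a symmetric cone with non-empty interior.
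2. We still have $\kappa\operatorname{div}\Phi(0)\le\tilde w(\Phi)$ on $\mathcal B(K)$. For the unit cube, choose $\theta(g)=\frac\pi2\operatorname{sign}(g_c)\mathbf 1_c$ in (4) when $c$ is dominant. The operator is then $\pm\partial_c$, which (3) bounds using only the axis. Other cubes follow by scaling.
3. The convergence used in Lemma 9 remains uniform in $P$. The integrand is $\|P\|$-Lipschitz on each of $D+1$ cones whose boundaries have Gaussian measure zero.

In Lemma 9, choose cells that refine these cones, and take each $\nu_a$ on its permitted interval. The rest of the construction is unchanged apart from constants. ∎

## C Proof of Theorem 7

**Upper bounds.** Use (8) with $\tau=\sin$, $R=A/\sqrt n$ and $N=\lfloor kA\rfloor$, where $k<\kappa(K)$ and $A$ is large. Condition (5) holds.

Let $f_N$ be the Taylor polynomial of $f$ of degree $N$. The tuple $P_l(\theta)=f_N(R\sin\theta\,u_l\cdot z)\mathbf 1_c$ lies in $V_{J,N}$ and has divergence $Rz_c$. Hence, uniformly on $2K$,
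$$F(z)-z=O(\sqrt n\,R^{N+1})=O(n^{-N/2}).$$
Section 3.2 converts this into the same bound for all three errors, since $\|S\|$ is now bounded in $n$. This gives the upper bound in part 1.

For part 3, repeat B.3 with $\tau=\sin$, $\beta=1$, and a constant $R$ so small that $f$ is holomorphic on the closed disc of radius $R\cosh1$.

**Lower bound and selectivity.** Suppose that, for each $A$ in a sequence tending to infinity, networks obeying (5) achieve $\epsilon_0\le n^{-kA/2}$ for infinitely many $n$. With $N=\lfloor kA\rfloor$, Taylor's formula gives, on $K$,
$$F(z)=\sum_{j=1}^N\frac{f^{(j)}(0)}{j!}\,n^{(1-j)/2}M_j(z)+O(n^{-N/2}),\qquad M_j(z)=\frac1n\sum_ig_i(\sqrt n\,s_i\cdot z)^j .$$
All norms on polynomials of degree at most $N$ are equivalent. Each homogeneous part of the displayed sum minus $z$ is therefore $O(n^{-N/2})$. It follows that $M_1(z)\to z$, and that $M_j\to0$ for odd $j$ with $3\le j\le N$. A limit neuron thus satisfies $|\xi_A|_K\le A$ and
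$$\mathbb E[g\,p(\xi_A\cdot z)]=p'(0)\,z$$
for every odd polynomial $p$ of degree at most $N$.

Fix $0<k'<k$, and choose $\beta>0$ with $k'\sinh\beta<k\beta$. The function $\sin(k'A\sin\theta)$ is bounded by $e^{k'A\sinh\beta}$ on $|\operatorname{Im}\theta|\le\beta$. Its Fourier series contains only terms $\sin j\theta$ with $j$ odd, and these are odd polynomials of degree $j$ in $\sin\theta$.

Truncation at degree $N$ therefore gives odd polynomials $p$ such that, as $A\to\infty$,
$$\sup_{|x|\le A}|p(x)-\sin k'x|\to0,\qquad p'(0)\to k'.$$
Hence $\mathbb E[g\sin(k'\xi_A\cdot z)]\to k'z$ uniformly on $K$.

Integrating against $\psi$ as in Appendix A shows that every weak limit of $(g,\xi_A)$ satisfies (2) with parameter $k'$. This holds first for Schwartz fields, and then on all of $\mathcal B(K)$. Thus $k\le\kappa(K)$, which proves the lower bound in part 1.

Under the hypothesis of part 2, identity (2) holds for every $k'<\kappa(K)$. This is all that the proof of the almost-sure conclusions of Theorem 6 uses. ∎
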